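\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Shift estimation for every distribution of the observation times]
{Optimal estimation of the shift of a unimodal signal for every distribution of the observation times}
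\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the shift $\theta$ of an unknown symmetric periodic signal when nothing is assumed about the distribution $\mu$ of the observation times, which may have gaps, atoms or a fractal support. The signal is an increasing $\beta$-H\"older function of the cosine, with known $\beta\geq1$, a known bound on the H\"older norm and a known positive lower bound on the slope. We construct a confidence set which does not use $\mu$. For Gaussian noise and shapes interior to the class, its diameter is within a constant factor of the best attainable when $\mu$ is known, and the factor depends neither on $\mu$, nor on $\theta$, nor on the sample size. The rate is $n^{-1/2}$ if and only if $\mu$ and its reflection about $\theta$ are not mutually singular off the two fixed points. In that case, if $\beta>1$ and $\mu$ has no atoms, we obtain an efficient estimator. For Ahlfors regular $\mu$ whose support avoids the fixed points, the rate is governed by the dimension that $\mu$ gains under self-convolution. For every exact dimensional $\mu$ and almost every midpoint $\theta$ of two distinct observation times, the error is at most of order $n^{-2\beta/(4\beta+1)+o(1)}$, and this exponent is sharp.
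\end{abstract}

\maketitle

\section{INTRODUCTION}

\noindent
Consider the semiparametric regression model
\begin{equation}
\label{model}
Y_i=f(X_i-\theta)+\veps_i,\qquad 1\leq i\leq n,
\end{equation}
in which the shape $f$ is unknown, even and $1$-periodic, and the shift $\theta$ is to be estimated. It is a basic example of the shape invariant models of Lawton \textit{et al.} \cite{Lawton}. In white noise or with equispaced times, shifts have been studied by Dalalyan \textit{et al.} \cite{DGT}, Gamboa \textit{et al.} \cite{GLM} and Vimond \cite{Vimond}. For random times with a known density $g$, Bercu and Fraysse \cite{BF} introduced a Robbins-Monro algorithm with weights $1/g(X_i)$. Fraysse \cite{Fraysse} replaced $g$ by a kernel estimator and concluded that, if $g$ is positive and $f$ and $g$ are twice differentiable, not knowing $g$ leaves the asymptotic variance unchanged. Both algorithms recover $\theta$ from a Fourier coefficient, so they need the observation times to fill the whole period.

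We remove every assumption on the distribution $\mu$ of the times and ask three questions. For which $\mu$ can $\theta$ be estimated? With what accuracy? What is lost when $\mu$ is unknown? We answer them, up to constant factors, for the unimodal shapes $f(x)=F(\cos 2\pi x)$, where $F$ is $\beta$-H\"older with $\beta\geq1$ and has slope bounded below. The optimal accuracy $\delta_n$ is given by
\begin{equation}
\label{intro}
\frac1{\delta_n}=1+\inf_U\Bigl\{\sqrt n\,\bigl\|\sin2\pi(\cdot-\theta)-U(\cos2\pi(\cdot-\theta))\bigr\|_{L^2(\mu)}+\|U\|_\beta\Bigr\}.
\end{equation}
One procedure attains it for all $\mu$, $\theta$ and $n$, with no logarithmic loss. Under Gaussian noise, and at shapes interior to the class, no confidence set does better even if it knows $\mu$.

Formula \eqref{intro} expresses that the information comes from pairs of times which are nearly mirror images about $\theta$. Thus the problem depends on the additive structure of $\mu$. For an Ahlfors regular $\mu$ of dimension $D$ whose support avoids $\theta$ and $\theta+1/2$, the shift is as hard to estimate as the value of a regression function in dimension $\Lambda-D$, where $\Lambda$ is the local dimension of $\mu*\mu$ at $2\theta$, supposed to exist. Among exact dimensional designs, and at typical midpoints of two observation times, the worst case occurs in dimension $1/2$.

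Closest to this work is the theory of Donoho \cite{Donoho} and of Armstrong and Koles\'ar \cite{AK}, which gives optimal inference at any fixed design for a linear functional on a convex class. The quantity \eqref{intro} is a modulus of continuity in their sense, for a linearized problem. But our model is not convex, and the linearization error may be much larger than $n^{-1/2}$. For finite unions of convex sets, Juditsky and Nemirovski \cite{JN} obtain worst-case optimality up to logarithmic factors. Like them, we use tests between convex sets \cite{GJN}, which we combine in the manner of Birg\'e \cite{Birge}. The new step is Lemma \ref{lemgeo}. By the implicit function theorem, it shows that taking convex hulls over whole intervals of shifts preserves their separation, whatever the design. Two-point lower bounds are not attainable in every symmetric location problem, as Compton and Valiant \cite{CV} show for densities.

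Our model is also a monotone single-index model with covariates on a circle. The $\sqrt n$ theory of such models \cite{BGH,Ichimura} supposes that the index has a density. Slow rates caused by vanishing densities or limited overlap appear in Ga\"iffas \cite{Gaiffas} and in Khan and Tamer \cite{KT}. Our efficient estimator uses balancing weights in the spirit of Hirshberg and Wager \cite{HW}, and our almost everywhere results use counting arguments that go back to Marstrand \cite{Marstrand}. In comparison with \cite{BF,Fraysse}, our class of shapes is narrower, for a reason given in Remark \ref{remshape}, and our estimators are not recursive.

Section 2 describes the procedure and states the results. Section 3 contains the proofs.

\section{ESTIMATION PROCEDURE AND MAIN RESULTS}

\noindent
Let $\dT=\dR/\mathbb{Z}$, and let $B(x,h)$ be the closed arc with centre $x$ and radius $h$. Fix $\beta\geq1$ and put $k=\lceil\beta\rceil$. For $U:\dR\to\dR$, let
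$$
\|U\|_\beta=|U(0)|+\sum_{l=1}^{k-1}\|U^{(l)}\|_\infty+\sup_{z\neq z'}\frac{|U^{(k-1)}(z)-U^{(k-1)}(z')|}{|z-z'|^{\beta-k+1}}.
$$
Denote by $\cF(\rho,L)$ the set of functions $F$ such that $\|F\|_\beta\leq L$ and $F(z)-\rho z$ is nondecreasing. We fix $\rho>0$, $L\geq4\rho$ and $0<\tau<1/4$, and we write $\cF=\cF(\rho,L)$ and $\Theta=[-\tau,\tau]$. The numbers $\beta,\rho,L,\tau$ are known. We work under two hypotheses.
\begin{itemize}
\item[$(\cH_1)$] The times $X_i$ are independent with law $\mu$, an arbitrary Borel probability measure on $\dT$. The errors $\veps_i$ are independent of the times, and are independent and identically distributed with mean $0$ and variance $\sigma^2\in(0,\infty)$.
\item[$(\cH_2)$] We have $\theta\in\Theta$ and $f(x)=F(\cos2\pi x)$ for some $F\in\cF$.
\end{itemize}

\begin{rem}
\label{remshape}
Once $\mu$ is arbitrary, a nonzero first Fourier coefficient, as in \cite{BF,Fraysse}, no longer identifies $\theta$. If $\mu$ is uniform on $[-1/8,1/8]$ and $f$ vanishes on $[-1/4,1/4]$, all shifts in $[-1/8,1/8]$ give the same law to the data. The slope condition excludes such flat parts.
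\end{rem}

Put $Z(x)=\cos2\pi(x-\theta)$ and $S(x)=\sin2\pi(x-\theta)$. For a finite measure $\lambda$ on $\dT$, write $\|\cdot\|_\lambda$ for the norm of $L^2(\lambda)$, and define
\begin{equation}
\label{defK}
K(\lambda)=1+\inf_U\bigl\{\|S-U(Z)\|_\lambda+\|U\|_\beta\bigr\},\qquad
\delta_n=\delta_n(\mu,\theta)=\frac1{K(n\mu)}.
\end{equation}

For $j\geq0$, cut $\Theta$ into $2^j$ intervals of length $\ell_j=2\tau2^{-j}$, called the cells of level $j$, and number them from left to right. Let $c_\tau=\sin(4\pi\tau)/(2\tau)$ and let $N$ be the least integer such that
\begin{equation}
\label{defN}
\rho\,c_\tau(N-1)\geq2\pi L+1.
\end{equation}
Two cells of the same level are \emph{rivals} if their numbers differ by at least $N$ and by less than $2N$. Write $m_{t,G}(x)=G(\cos2\pi(x-t))$. For a cell $J$, let $\cM_J$ be the convex hull of $\{m_{t,G}:t\in\overline J,\ G\in\cF\}$, and let $d_\lambda(J,J')$ be the distance between $\cM_J$ and $\cM_{J'}$ in $L^2(\lambda)$. The next lemma says that $1/K(\lambda)$ is the scale at which shifts become distinguishable from $\theta$.

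\begin{lem}
\label{lemgeo}
There are constants $c_0>0$ and $C_0\geq1$, depending only on $\beta,\rho,L,\tau$, such that the following holds for every finite measure $\lambda$ and every $\theta\in\Theta$.
\begin{itemize}
\item[(a)] If $F\in\cF(2\rho,L/2)$ and $|t-\theta|K(\lambda)\leq c_0$, there is $G\in\cF$ such that
$$\|m_{t,G}-m_{\theta,F}\|_\lambda\leq C_0|t-\theta|K(\lambda).$$
\item[(b)] If $J$ and $J'$ are rivals of level $j$ and $\theta\in J$, then $d_\lambda(J,J')\geq\ell_jK(\lambda)-C_0$.
\end{itemize}
\end{lem}
\begin{proof}See Section \ref{pgeo}.\end{proof}

We now describe the procedure. Let $\lambda_n$ be the sum of the Dirac masses at $X_1,\dots,X_n$, and let $Y=(Y_1,\dots,Y_n)$. Evaluation at the observation times maps $\cM_J$ onto a compact convex subset of $\dR^n$. For rivals $J$ and $J'$, let $a$ and $a'$ be a pair of closest points of these two subsets. We say that $J$ \emph{loses} to $J'$ if $|Y-a'|\leq|Y-a|$, so at least one of two rivals loses to the other. For $t\in\Theta$, let $T_n(t)$ be the largest value of $d_{\lambda_n}(J,J')$ over the rivals of a level $j$ with $2^j\leq n$ such that $t\in J$ and $J$ loses to $J'$. Put $T_n(t)=0$ if there are no such rivals. We define
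$$
\cC_n(A)=\{t\in\Theta:T_n(t)<A\},
$$
and we let $\wh\theta_n$ be a minimizer of the step function $T_n$. Neither $\mu$ nor $\sigma$ enters the definition of $\wh\theta_n$.

\begin{thm}
\label{thmupper}
Assume $(\cH_1)$ and $(\cH_2)$. For every $\alpha\in(0,1)$ there are constants $A$ and $C$, depending only on $\alpha,\sigma,\beta,\rho,L,\tau$, such that for all $n$, $\mu$, $\theta$ and $F$,
$$
\dP\Bigl(\{\theta,\wh\theta_n\}\subset\cC_n(A)\subset[\theta-C\delta_n,\theta+C\delta_n]\Bigr)\geq1-\alpha.
$$
The same holds for arbitrary deterministic times, $\mu$ being then their empirical measure.
\end{thm}
\begin{proof}See Section \ref{pupper}.\end{proof}

\noindent
The statements about optimality require a further hypothesis.
\begin{itemize}
\item[$(\cH_3)$] The errors are Gaussian and $F\in\cF(2\rho,L/2)$.
\end{itemize}

\begin{thm}
\label{thmlower}
Assume $(\cH_1)$, $(\cH_2)$ and $(\cH_3)$, and let $\alpha\in(0,1/3)$. There is $c>0$, depending only on $\alpha,\sigma,\beta,\rho,L,\tau$, with the following properties for all $n$, $\mu$, $\theta$ and $F$.
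\begin{itemize}
\item[(i)] For every $t\in\Theta$ with $|t-\theta|\leq c\delta_n$, there is $G\in\cF$ such that the laws of the sample under $(\theta,F,\mu)$ and $(t,G,\mu)$ are within $\alpha$ in total variation.
\item[(ii)] Any confidence set with coverage at least $1-\alpha$ over $\Theta\times\cF$ for this particular $\mu$ has diameter at least $c\delta_n$ with probability at least $1-3\alpha$ under $(\theta,F,\mu)$.
\end{itemize}
The same holds for deterministic times, $\mu$ being then their empirical measure.
\end{thm}
\begin{proof}See Section \ref{plower}.\end{proof}

Hence knowing the distribution of the times improves the accuracy by at most a constant factor, whatever this distribution is. We next determine when the accuracy is parametric. Let $\mu^\theta$ be the image of $\mu$ under the reflection $x\mapsto2\theta-x$. We call its fixed points $\theta$ and $\theta+1/2$ the \emph{poles}.
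\begin{itemize}
\item[$(\mathcal O)$] The restrictions of $\mu$ and $\mu^\theta$ to the complement of the poles are not mutually singular.
\end{itemize}

\begin{thm}
\label{thmclt}
Assume $(\cH_1)$ and $(\cH_2)$.
\begin{itemize}
\item[(i)] If $(\mathcal O)$ holds, $\sqrt n\,\delta_n$ has a finite positive limit. Otherwise $\sqrt n\,\delta_n\to\infty$.
\item[(ii)] Let $\beta>1$. There is an estimator $\theta_n^*$, not depending on $\mu$, such that whenever $\mu$ has no atoms and satisfies $(\mathcal O)$,
$$
\sqrt n\,(\theta_n^*-\theta)\overset{\mathcal L}{\longrightarrow}\mathcal N(0,\sigma^2/\cI),
\qquad \cI=\dE\bigl[\Var\bigl(f'(X_1-\theta)\mid Z(X_1)\bigr)\bigr].
$$
Under $(\cH_3)$, $\cI/\sigma^2$ is the efficient information for $\theta$ in the model where $\mu$ is known.
\end{itemize}
\end{thm}
\begin{proof}See Section \ref{pclt}, where $\theta_n^*$ is defined.\end{proof}

\begin{rem}
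Suppose that $\mu$ has a density $g$ bounded away from zero, and let $f_1=\int f(x)\cos(2\pi x)\,dx$. In $L^2(\mu)$, the function $S/g$ is orthogonal to all functions of $Z$. The Cauchy-Schwarz inequality therefore gives $4\pi^2f_1^2\leq\cI\int S^2/g$. Since $4\pi^2f_1^2\geq4\pi f_1-1$, the variance $\sigma^2/\cI$ is at most the variance $\xi^2(\theta)$ of \cite{BF,Fraysse} whenever the latter is defined.
\end{rem}

When $(\mathcal O)$ fails, the rate depends on how fast $\mu$ and $\mu^\theta$ separate at small scales. Define their overlap at scale $h$ by
\begin{equation}
\label{defomega}
\omega(h)=\frac1h\int_0^{1/2}\min\bigl\{\mu(B(\theta+u,h)),\,\mu(B(\theta-u,h))\bigr\}\,du.
\end{equation}
We say that $\mu$ is \emph{spread} if there is $\zeta\in(0,1)$ such that, for every arc $B$ of length at most $1/4$ centred on $\supp\mu$, every subarc of length at most $\zeta|B|$ has mass at most $\mu(B)/(2k)$. We say that $\mu$ is \emph{regular of dimension $D$}, where $0<D\leq1$, if $\mu(B(x,h))\asymp h^D$ uniformly in $x\in\supp\mu$ and $h\leq1/2$. Regular measures are spread. Finally, let
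$$
\nu(\cdot)=\dP(X_1+X_2\in\cdot\,,\ X_1\neq X_2),
$$
which is $\mu*\mu$ if $\mu$ has no atoms.

\begin{thm}
\label{thmoverlap}
Suppose that the poles are at distance at least $\eta>0$ from $\supp\mu$.
\begin{itemize}
\item[(i)] If $\beta=1$, or if $\mu$ is spread, then
$$
\frac1{\delta_n}\asymp\inf_{0<h\leq\eta/8}\Bigl\{h^{-\beta}+\sqrt{n\,\omega(h)}\Bigr\},
$$
with constants depending only on $\beta$, $\eta$ and, if $\beta>1$, on $\zeta$. The upper bound on $1/\delta_n$ holds for every $\mu$ and $\beta\geq1$, with a constant depending only on $\beta$ and $\eta$.
\item[(ii)] If $\mu$ is regular of dimension $D$ and $\nu(B(2\theta,h))=h^{\Lambda+o(1)}$ as $h\to0$, with $\Lambda<\infty$, then
$$
\delta_n=n^{-\frac{\beta}{2\beta+\Lambda-D}+o(1)}.
$$
If $\nu(B(2\theta,h))\asymp h^\Lambda$, then $\delta_n\asymp n^{-\beta/(2\beta+\Lambda-D)}$.
\end{itemize}
\end{thm}
\begin{proof}See Section \ref{poverlap}.\end{proof}

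Our last theorem concerns typical shifts and needs no regularity. Definition \eqref{defK} makes sense for all $\theta\in\dT$, and $\delta_n$ depends on $\theta$ only through $2\theta$. Let $I_j(x)$ be the dyadic arc of length $2^{-j}$ containing $x$. Recall that $\mu$ has \emph{exact dimension $D$} if $\mu(I_j(x))=2^{-jD+o(j)}$ for $\mu$-almost every $x$.

\begin{thm}
\label{thmtypical}
Let $\mu$ be any probability measure on $\dT$.
\begin{itemize}
\item[(i)] For $\nu$-almost every value of $2\theta$, we have $\delta_n\leq n^{-\beta/(2\beta+1)+o(1)}$.
\item[(ii)] If $\mu$ has exact dimension $D\in[0,1]$, then for $\nu$-almost every value of $2\theta$,
$$
\delta_n\leq n^{-\frac{\beta}{2\beta+\min(D,1-D)}+o(1)}\leq n^{-\frac{2\beta}{4\beta+1}+o(1)}.
$$
\item[(iii)] If $\mu$ is singular, then $\sqrt n\,\delta_n\to\infty$ for Lebesgue-almost every $\theta$. If $\supp\mu$ has upper box dimension at most $D<1$, then $\delta_n\geq n^{-\beta/(2\beta+1-D)-o(1)}$ for Lebesgue-almost every $\theta$.
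\item[(iv)] The exponents $\beta/(2\beta+1)$ in \textup{(i)} and $2\beta/(4\beta+1)$ in \textup{(ii)} cannot be increased.
\end{itemize}
\end{thm}
\begin{proof}See Section \ref{ptypical}.\end{proof}

\begin{rem}
Let $\mu$ be the Cantor distribution, which is regular of dimension $D=\log2/\log3$. The ternary digits of $(X_1+X_2)/2$ are independent with probabilities $1/4,1/2,1/4$. Since almost every number is normal, we get $\Lambda=5D/3$ for Lebesgue-almost every $\theta$. Almost every shift can thus be estimated, and the optimal rate is $n^{-\beta/(2\beta+2D/3)+o(1)}$.
\end{rem}

\section{PROOFS}

\noindent
In Sections \ref{pgeo} to \ref{pclt}, the letters $c$ and $C$ denote positive constants which depend only on $\beta,\rho,L,\tau$, unless stated otherwise.

\subsection{Proof of Lemma \ref{lemgeo}}\label{pgeo}
For $\Delta=2\pi(t-\theta)$, we have
\begin{equation}
\label{rot}
\cos2\pi(x-t)=Z(x)\cos\Delta+S(x)\sin\Delta.
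\end{equation}
Write $K=K(\lambda)$.

(a) Choose $U$ with $\|S-U(Z)\|_\lambda+\|U\|_\beta\leq K$, and let $H(z)=z\cos\Delta+U(z)\sin\Delta$. Then $\|H-\mathrm{id}\|_\beta\leq2|\Delta|K\leq4\pi c_0$. If $c_0$ is small, $H$ is an increasing bijection of $\dR$ and $\|H^{-1}-\mathrm{id}\|_\beta\leq Cc_0$. By the chain rule, $G=F\circ H^{-1}$ satisfies $\|G\|_\beta\leq(1+Cc_0)\|F\|_\beta$, and its slope is at least $2\rho/(1+4\pi c_0)$. Hence $G\in\cF$ for $c_0$ small enough. Since $F(Z)=G(H(Z))$, it follows from \eqref{rot} that
$$
|m_{t,G}-m_{\theta,F}|\leq L|\Delta|\,|S-U(Z)|,
$$
which proves (a).

(b) Take two finite convex combinations
$$
m=\sum_rp_r\,m_{t_r,G_r}\in\cM_J,\qquad \tilde m=\sum_r\tilde p_r\,m_{\tilde t_r,\tilde G_r}\in\cM_{J'}.
$$
Let $\ell=\ell_j$, $\Delta_r=2\pi(t_r-\theta)$ and $\tilde\Delta_r=2\pi(\tilde t_r-\theta)$. For $(z,y)\in\dR^2$, define
$$
\Psi(z,y)=\sum_r\tilde p_r\,\tilde G_r\Bigl(z\cos\tilde\Delta_r+y\,\frac{\sin\tilde\Delta_r}{\ell}\Bigr)
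-\sum_rp_r\,G_r\Bigl(z\cos\Delta_r+y\,\frac{\sin\Delta_r}{\ell}\Bigr).
$$
By \eqref{rot}, $\tilde m-m=\Psi(Z,\ell S)$. We have $|\sin\Delta_r|\leq2\pi\ell$. Moreover, $(N-1)\ell\leq|\tilde t_r-\theta|\leq\min(2N\ell,2\tau)$, so the numbers $\sin\tilde\Delta_r$ all have the same sign and satisfy
$$
c_\tau(N-1)\ell\leq|\sin\tilde\Delta_r|\leq4\pi N\ell.
$$
This has two consequences. First, by \eqref{defN}, $\Psi(z,\cdot)$ is monotone and
\begin{equation}
\label{slope}
|\Psi(z,y)-\Psi(z,y')|\geq|y-y'|.
\end{equation}
Second, $|\Psi(0,0)|$, the partial derivatives of $\Psi$ of orders $1$ to $k-1$, and the $(\beta-k+1)$-H\"older constants of those of order $k-1$ are all bounded by $C$, uniformly in $\ell$.

By \eqref{slope}, there is a unique function $U$ on $\dR$ such that $\Psi(z,U(z))=0$. It satisfies $|U(0)|\leq|\Psi(0,0)|$ and $\Lip(U)\leq\Lip(\Psi)$. If $\beta>1$, the implicit function theorem gives $U'(z)=-(\partial_z\Psi/\partial_y\Psi)(z,U(z))$ with $|\partial_y\Psi|\geq1$, and we differentiate this identity $k-2$ more times. In all cases $\|U\|_\beta\leq C$. Using \eqref{slope} again and then \eqref{defK}, we obtain
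$$
\|\tilde m-m\|_\lambda\geq\|\ell S-U(Z)\|_\lambda\geq\ell\bigl(K-1-\|U/\ell\|_\beta\bigr)\geq\ell K-1-C.
$$
This proves (b). \qed

\subsection{Proof of Theorem \ref{thmupper}}\label{pupper}
We first condition on the times. Put $\wh K=K(\lambda_n)$ and let $A\geq1$.

\emph{Coverage.} Let $J\ni\theta$, let $J'$ be a rival of $J$, and suppose that $d=d_{\lambda_n}(J,J')=|a-a'|>0$. The mean vector $m$ of $Y$ lies in the convex set attached to $J$, so $\langle m-a,a'-a\rangle\leq0$. If $J$ loses, then $\langle Y-a,a'-a\rangle\geq d^2/2$, hence $\langle Y-m,a'-a\rangle\geq d^2/2$. By Chebyshev's inequality, this has probability at most $4\sigma^2/d^2$.

We sum this bound over the pairs with $\theta\in J$ and $d\geq A$. There are at most $2N$ of them at each level. By Lemma \ref{lemgeo}(a), applied to the function $z\mapsto2\rho z$, we have $d<1$ at the levels where $\ell_j\wh K\leq c$, so these levels do not contribute. There are at most $C\log(2A)$ levels with $c<\ell_j\wh K\leq2(A+C_0)$. At the remaining levels, $d\geq\ell_j\wh K/2$ by Lemma \ref{lemgeo}(b), and the sum is geometric. Therefore
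\begin{equation}
\label{cover}
\dP\bigl(T_n(\theta)\geq A\mid X_1,\dots,X_n\bigr)\leq C\sigma^2\,\frac{\log(2A)}{A^2}.
\end{equation}

\emph{Diameter.} Suppose that $T_n(\theta)<A$. Then $\theta$ and $\wh\theta_n$ belong to $\cC_n(A)$. Let $t\in\Theta$ satisfy $|t-\theta|>2N(A+C_0)/\wh K$. Let $i_j$ be the absolute difference between the numbers of the cells of level $j$ containing $t$ and $\theta$. We have $i_0=0$, $i_{j+1}\leq2i_j+1$ and $i_j\to\infty$. So, at the first level $j$ where $i_j\geq N$, the two cells are rivals. At this level $|t-\theta|\leq2N\ell_j$, whence $\ell_j\wh K\geq A+C_0$. Since $\wh K\leq1+\sqrt n$, this forces $2^j\leq n$. By Lemma \ref{lemgeo}(b), the two hulls are at distance at least $A$. As $T_n(\theta)<A$, the cell of $\theta$ has not lost, so the cell of $t$ has lost and $T_n(t)\geq A$. We have shown that
\begin{equation}
\label{diam}
T_n(\theta)<A\quad\Longrightarrow\quad\sup_{t\in\cC_n(A)}|t-\theta|\leq\frac{2N(A+C_0)}{\wh K}.
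\end{equation}
Together with \eqref{cover}, this settles the case of deterministic times.

\emph{Random times.} It remains to compare $\wh K$ with $K(n\mu)$. Let $\mu_n=\lambda_n/n$, and let $b_j$ be the total $\mu$-mass of the dyadic arcs $I$ of length $2^{-j}$ such that $\mu_n(I)<\mu(I)/2$. An arc has this property with probability at most $4/(n\mu(I))$. Hence $\dE[b_j]\leq2^{j+2}/n$, and
$$
W=n\sum_{j\geq0}4^{-j}b_j\qquad\text{satisfies}\qquad\dE[W]\leq8.
$$
Let $\varphi$ be $1$-Lipschitz on $\dT$ with $|\varphi|\leq1$. On an arc of length $2^{-j}$ which meets $\{|\varphi|>2^{1-j}\}$, we have $|\varphi|>2^{-j}$. It follows that
$$
\mu\bigl(|\varphi|>2^{1-j}\bigr)\leq2\mu_n\bigl(|\varphi|>2^{-j}\bigr)+b_j.
$$
Multiplying by $n4^{-j}$ and summing over $j$ gives $\|\varphi\|_{n\mu}^2\leq C(\|\varphi\|_{\lambda_n}^2+W)$, simultaneously for all such $\varphi$. We apply this to $(S-U(Z))/(2\pi(1+\|U\|_\beta))$ and take the infimum over $U$, which yields
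\begin{equation}
\label{compare}
K(n\mu)\leq C(1+\sqrt W)\,\wh K.
\end{equation}
We have $W\leq16/\alpha$ with probability at least $1-\alpha/2$. Choose $A$ so that the bound \eqref{cover} is at most $\alpha/2$. The theorem then follows from \eqref{diam} and \eqref{compare}. \qed

\subsection{Proof of Theorem \ref{thmlower}}\label{plower}
Let $c=\min(c_0,\tau,2\alpha\sigma/C_0)$ and $|t-\theta|\leq c\delta_n$. Take $G$ from Lemma \ref{lemgeo}(a) with $\lambda=n\mu$. For random as well as deterministic times, the Kullback-Leibler divergence between the two laws is $\|m_{t,G}-m_{\theta,F}\|_{n\mu}^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $C_0c/(2\sigma)\leq\alpha$. This is (i).

Since $c\delta_n\leq\tau$, there is $t\in\Theta$ with $|t-\theta|=c\delta_n$. Under $(\theta,F,\mu)$, the confidence set misses $\theta$ with probability at most $\alpha$, and by (i) it misses $t$ with probability at most $2\alpha$. This proves (ii). \qed

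\subsection{Proof of Theorem \ref{thmclt}}\label{pclt}
We regard $Z$ and $S$ as random variables on $(\dT,\mu)$.

(i) Smooth functions with compact support are dense in the $L^2$ space of the law of $Z$. Hence $K(n\mu)/\sqrt n$ decreases to $\inf_U\|S-U(Z)\|_\mu=\dE[\Var(S\mid Z)]^{1/2}$. Now $|S|$ is a function of $Z$ which vanishes only at the poles. So the limit is zero if and only if the sign of $S$ is almost surely a function of $Z$. This happens if and only if the images under $Z$ of the restrictions of $\mu$ to $\{S>0\}$ and to $\{S<0\}$ are mutually singular, that is, if and only if $(\mathcal O)$ fails.

(ii) \emph{The estimator.} Let $n_0=\lfloor\sqrt n\rfloor$. Let $\cP_n$ be the set of $(s,G)\in\Theta\times\cF$ for which $n_0^{-1}\sum_{i\leq n_0}(Y_i-m_{s,G}(X_i))^2$ exceeds its minimum by at most $n_0^{-1/4}$, and let $\wh F$ be the second component of a minimizer. Let $t$ be a point of $n^{-1/2}\mathbb Z$ closest to $\wh\theta_n$. From now on, the index $i$ ranges over $n_0<i\leq n$. Put
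$$
z_i=\cos2\pi(X_i-t),\qquad a_i=2\pi\wh F'(z_i)\sin2\pi(X_i-t).
$$
Let $e_n$ be $n^{-1/2}$ plus the supremum, over $(s,G)\in\cP_n$, of the Lipschitz constant of the restriction of $G-\wh F$ to the finite set $\{z_i\}$. Let $R_n=\sqrt{ne_n}$, and let $\wh u$ minimize $\sum_i(a_i-u(z_i))^2$ among the functions $u$ with $\Lip(u)\leq R_n$. By truncation we may take $|\wh u|\leq2\pi L$. With $w_i=a_i-\wh u(z_i)$, we define
$$
\theta_n^*=t+\frac{\sum_iw_i\,(Y_i-\wh F(z_i))}{\sum_iw_i\,a_i},
$$
and $\theta_n^*=t$ if the denominator vanishes.

Let $\dot m=2\pi F'(Z)S=-f'(\cdot-\theta)$, $u^*(Z)=\dE[\dot m\mid Z]$ and $w^*=\dot m-u^*(Z)$. Then $\|w^*\|_\mu^2=\cI$, and $\cI>0$ by the proof of (i), because $F'\geq\rho$. We shall prove that
\begin{equation}
\label{linear}
\sqrt n\,(\theta_n^*-\theta)=\frac1{\cI\sqrt n}\sum_iw^*(X_i)\veps_i+o_\dP(1).
\end{equation}
By (i) and Theorem \ref{thmupper}, with probability as close to $1$ as we wish, $t$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\theta$. So it suffices to prove \eqref{linear} for a deterministic sequence $t=\theta+O(n^{-1/2})$. This is Le Cam's discretization device \cite[Section 5.7]{vdV}.

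Integration by parts against the empirical distribution functions shows that, for any $\mu$ and for a sample of size $p$, both $(\mu_p-\mu)(\varphi)$ and $p^{-1}\sum_{l\leq p}\veps_l\varphi(X_l)$ are
\begin{equation}
\label{ulln}
\bigl(\|\varphi\|_\infty+\Lip(\varphi)\bigr)\,O_\dP(p^{-1/2}),\qquad\text{uniformly in }\varphi.
\end{equation}

\emph{The first stage.} By \eqref{ulln}, $(\theta,F)\in\cP_n$ with probability tending to $1$, and the supremum over $\cP_n$ of $\|m_{s,G}-m_{\theta,F}\|_\mu$ tends to $0$ in probability. Consider any sequence $(s_n,G_n)$ in $\Theta\times\cF$ with $\|m_{s_n,G_n}-m_{\theta,F}\|_\mu\to0$. Since $\beta>1$, it is relatively compact in $\Theta\times C^1[-1,1]$, and every limit point $(s,G)$ satisfies $m_{s,G}=m_{\theta,F}$ $\mu$-almost everywhere. If $s$ were different from $\theta$, their cells would be rivals at some level, and Lemma \ref{lemgeo}(b) would contradict $K(n\mu)\to\infty$. So $s=\theta$, and $G=F$ on the support $\cZ$ of the law of $Z$. As $\mu$ has no atoms, $\cZ$ has no isolated points, and $G'=F'$ on $\cZ$ as well.

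Now take points $y_n\neq y_n'$ of $[-1,1]$ whose distances to $\cZ$ tend to $0$. Along a subsequence, the difference quotient of $G_n-F$ between them converges to a difference quotient or to a derivative of $G-F$ on $\cZ$, hence to $0$. The points $z_i$ are within $O(n^{-1/2})$ of $\cZ$, so we conclude that
\begin{equation}
\label{first}
e_n=o_\dP(1),\qquad\max_i|a_i-\dot m(X_i)|=o_\dP(1).
\end{equation}

\emph{The weights.} Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the averaged inner product and norm over the indices $i$. We have $n^{1/4}\leq R_n=o_\dP(\sqrt n)$. Thus, for $\Lip(u)\leq R_n$, replacing $u(z_i)$ by $u(Z(X_i))$ makes a uniform error $o_\dP(1)$. The function $\dot m$ is a uniform limit of Lipschitz functions. Hence \eqref{ulln} and \eqref{first} give
$$
\|a-u(z)\|_n^2=\|\dot m-u(Z)\|_\mu^2+o_\dP(1)=\cI+\|u(Z)-u^*(Z)\|_\mu^2+o_\dP(1),
$$
uniformly over $|u|\leq2\pi L$ and $\Lip(u)\leq R_n$. Comparing $\wh u$ with a fixed Lipschitz function $u_0$ close to $u^*$, we get $\|\wh u(Z)-u^*(Z)\|_\mu=o_\dP(1)$. We apply \eqref{ulln} to $(\wh u-u_0)^2(Z)$ and the law of large numbers to $(u_0-u^*)^2(Z)$, and we let $u_0$ tend to $u^*$. This gives
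\begin{equation}
\label{weights}
\|w-w^*\|_n=o_\dP(1),\qquad\langle w,a\rangle_n=\cI+o_\dP(1).
\end{equation}
Moreover, $\wh u(z)$ is the projection of $a$ onto a convex set, so $\langle w,u(z)\rangle_n\leq\langle w,\wh u(z)\rangle_n\leq C$ whenever $\Lip(u)\leq R_n$. If $(\theta,F)\in\cP_n$, the restriction of $F-\wh F$ to $\{z_i\}$ extends to an $e_n$-Lipschitz function on $\dR$. On this event,
\begin{equation}
\label{bias}
\bigl|\langle w,(F-\wh F)(z)\rangle_n\bigr|\leq Ce_n/R_n=C\sqrt{e_n/n}=o_\dP(n^{-1/2}).
\end{equation}

\emph{Conclusion.} By the mean value theorem and \eqref{first}, uniformly in $i$,
$$
Y_i-\wh F(z_i)=\veps_i+(F-\wh F)(z_i)+(\theta-t)\bigl(a_i+o_\dP(1)\bigr).
$$
For deterministic $t$, the weights are independent of $(\veps_i)_{i>n_0}$, so \eqref{weights} implies $\langle w-w^*,\veps\rangle_n=o_\dP(n^{-1/2})$. With \eqref{weights} and \eqref{bias}, this proves \eqref{linear}, and the central limit theorem applies.

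Finally, assume $(\cH_3)$ and let $\mu$ be known. If $\|U\|_\beta<\infty$, the path $s\mapsto(\theta+s,F-sU)$ keeps its second component in $\cF$ for small $s$. Its score is $(\dot m-U(Z))\veps/\sigma^2$. All scores for $F$ are of the form $U(Z)\veps$ with $U(Z)\in L^2(\mu)$, so the efficient score is $w^*\veps/\sigma^2$, whose variance is $\cI/\sigma^2$. \qed

\subsection{Proof of Theorem \ref{thmoverlap}}\label{poverlap}
In this section and the next, we write $K=K(n\mu)$. We choose $U$ such that $\varphi=S-U(Z)$ satisfies $1+\|U\|_\beta+\sqrt n\|\varphi\|_\mu\leq2K$. Let $P_x$ be the Taylor polynomial of degree $k-1$ of $\varphi$ at $x$. Then
\begin{equation}
\label{phi}
\|\varphi\|_\mu\leq\frac{2K}{\sqrt n},\qquad|\varphi(y)-P_x(y)|\leq CK|y-x|^\beta,\qquad\varphi(x)-\varphi(2\theta-x)=2S(x).
\end{equation}
We use an elementary inequality of Remez type. Let $\pi$ be a probability measure on an arc $I$ of length $h\leq1/4$, which gives mass at most $1/(2k)$ to every subarc of length at most $\zeta h$. Then, for every $x$ within distance $h$ of $I$,
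\begin{equation}
\label{remez}
|\varphi(x)|\leq C\zeta^{1-k}\bigl(\|\varphi\|_\pi+Kh^\beta\bigr).
\end{equation}
Indeed, the set $\{|\varphi|\leq\sqrt2\|\varphi\|_\pi\}$ has mass at least $1/2$, so it cannot be covered by $k-1$ arcs of length $\zeta h$. It therefore contains $k$ points of $I$ at mutual distances at least $\zeta h/2$. Lagrange interpolation of $P_x$ at these points gives \eqref{remez}. If $k=1$, one point suffices and no condition on $\pi$ is needed.

(i) Here the constants may depend on $\beta,\eta,\zeta$. Denote by $q(u)$ the integrand in \eqref{defomega}, and let $h\leq\eta/8$.

For the upper bound on $K$, let $\chi(u)=1$ if $\mu(B(\theta+u,h))\geq\mu(B(\theta-u,h))$ and $\chi(u)=-1$ otherwise. Let $V=\chi*\psi_h$, where $\psi_h=h^{-1}\psi(\cdot/h)$ and $\psi$ is a smooth probability density on $[-1,1]$. Using a smooth cutoff near the poles, we find $U_0$ with $\|U_0\|_\beta\leq Ch^{-\beta}$ such that $U_0(\cos2\pi u)=V(u)\sin2\pi u$ for $\eta\leq u\leq1/2-\eta$. At a point $\theta\pm u$ of the support, Jensen's inequality gives
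$$
(S-U_0(Z))^2\leq(1\mp V(u))^2\leq4\int\psi_h(u-v)\,\mathbf 1_{\{\chi(v)=\mp1\}}\,dv.
$$
Integrating against $\mu$, we get $\|S-U_0(Z)\|_\mu^2\leq C\omega(h)$. Hence $K\leq C(h^{-\beta}+\sqrt{n\omega(h)})$ for every $\mu$.

For the converse, suppose that $q(u)>0$. Then $|S(\theta+u)|\geq c$. Each arc $B(\theta\pm u,h)$ is contained in an arc of radius $2h$ centred on the support, which is itself contained in $B(\theta\pm u,3h)$. We apply \eqref{remez} to the normalized restrictions of $\mu$ to these two arcs. With the last identity of \eqref{phi}, we obtain
$$
c\leq\Bigl(\frac1{q(u)}\int_{B(\theta+u,3h)\cup B(\theta-u,3h)}\varphi^2\,d\mu\Bigr)^{1/2}+Kh^\beta.
$$
Choose $h^\beta=c'/K$, with $c'\leq c/2$ so small that $h\leq\eta/8$. Then $q(u)$ is at most a constant times the integral above. Integrating in $u$ gives $\omega(h)\leq C\|\varphi\|_\mu^2\leq CK^2/n$. So $h^{-\beta}+\sqrt{n\omega(h)}\leq CK$ for this $h$, which proves (i).

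(ii) By Fubini's theorem, the product $p_h(u)=\mu(B(\theta+u,h))\,\mu(B(\theta-u,h))$ satisfies
$$
\int_0^{1/2}p_h(u)\,du=\frac12\int\bigl(2h-|s-2\theta|\bigr)_+\,d\nu(s).
$$
Regularity gives $ch^{-D}p_h(u)\leq q(u)\leq Ch^{-D}p_{2h}(u)$, with constants depending on $\mu$. For the second inequality, note that $q(u)>0$ forces $\mu(B(\theta\pm u,2h))\geq ch^D$. Therefore
$$
c\,h^{-D}\nu(B(2\theta,h))\leq\omega(h)\leq C\,h^{-D}\nu(B(2\theta,4h)).
$$
Thus $\omega(h)=h^{\Lambda-D+o(1)}$, or $\omega(h)\asymp h^{\Lambda-D}$ in the second case. As $\omega$ is bounded, $\Lambda\geq D$. The result follows from (i) by optimizing over $h$. \qed

\subsection{Proof of Theorem \ref{thmtypical}}\label{ptypical}
Here $h=2^{-j}$, and the constants may depend on everything except $n$ and $j$. For any finite measure $\lambda$ on $\dT$, the dyadic arcs of length $h$ and mass less than $h/j^2$ have total mass at most $1/j^2$. By the Borel-Cantelli lemma, for $\lambda$-almost every $x$,
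\begin{equation}
\label{mass}
\lambda(I_j(x))\geq h/j^2\qquad\text{for all large }j.
\end{equation}

(i) Let $\mu_I$ be the normalized restriction of $\mu$ to a dyadic arc $I$. Take an orthonormal basis of the polynomials of degree less than $k$ in $L^2(\mu_I)$. The sum of the squares of its elements has mean at most $k$. By Markov's inequality and the Borel-Cantelli lemma, for $\mu$-almost every $x$ and all large $j$, we have $|P(x)|\leq j\|P\|_{\mu_{I_j(x)}}$ for all such polynomials $P$. Applying this to $P_x$ and using \eqref{phi}, we find
$$
|\varphi(x)|\leq CjK\Bigl(\bigl(n\mu(I_j(x))\bigr)^{-1/2}+h^\beta\Bigr).
$$
For $\nu$-almost every value of $2\theta$, we can write $2\theta=x+x'$, where $x\neq x'$ both satisfy this bound and \eqref{mass} with $\lambda=\mu$. Since $x\neq x'$, we have $S(x)\neq0$, and \eqref{phi} gives, for all large $j$,
\begin{equation}
\label{onepair}
\delta_n\leq Cj\Bigl(\bigl(n\min\{\mu(I_j(x)),\mu(I_j(x'))\}\bigr)^{-1/2}+h^\beta\Bigr).
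\end{equation}
Taking $h\asymp n^{-1/(2\beta+1)}$ proves (i).

(ii) We may suppose that the minimum in \eqref{onepair} is $h^{D+o(1)}$. The choice $h\asymp n^{-1/(2\beta+D)}$ then settles the case $D\leq1/2$.

Let $D>1/2$ and fix $0<\gamma<1/10$. Let $E_0$ be the set of points $x$ such that $\mu(I_j(x))\leq h^{D-\gamma}$ for all $j\geq j_0$. The restriction $\mu_0$ of $\mu$ to $E_0$ satisfies $\mu_0(B)\leq C|B|^{D-\gamma}$ for every arc $B$. Let $E$ be the set of $x\in E_0$ such that $\mu_0(I_j(x))\geq h^{D+\gamma}$ for all $j\geq j_1$. By martingale convergence, $\mu_0(I_j(x))/\mu(I_j(x))\to1$ for $\mu$-almost every $x\in E_0$. So $\mu(E)$ is arbitrarily close to $1$ for suitable $j_0$ and $j_1$. For $\eta>0$, let $\nu'$ be the image under addition of the restriction of $\mu\otimes\mu$ to
$$
\Gamma=\{(x,x')\in E^2:|x-x'|\geq\eta\}.
$$
Then $\nu'\leq\nu$ and the total mass of $\nu-\nu'$ can be made arbitrarily small. It therefore suffices to consider a value of $2\theta$ at which \eqref{mass} holds for $\lambda=\nu'$.

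Call a pair $(I,I')$ of dyadic arcs of length $h$ \emph{useful} if $I\times I'$ contains a point $(x,x')\in\Gamma$ with $|x+x'-2\theta|\leq h$. For large $j$, the useful pairs together carry $\mu\otimes\mu$-mass at least $h/j^2$, and each of them carries at most $h^{2D-2\gamma}$. So there are at least $h^{1-2D+2\gamma}/j^2$ useful pairs. Each arc belongs to a bounded number of them, hence one useful pair satisfies
$$
\int_{I\cup I'}\varphi^2\,d\mu\leq Cj^2h^{2D-1-2\gamma}\,\|\varphi\|_\mu^2.
$$
Both arcs have $\mu_0$-mass at least $h^{D+\gamma}$. Since $(1+5\gamma)(D-\gamma)>D+\gamma$, inequality \eqref{remez} applies to the normalized restrictions of $\mu_0$ to $I$ and $I'$, with $\zeta=h^{5\gamma}$, as soon as $j$ is large. We use it at $x\in I$ and at $2\theta-x$, which is within $h$ of $I'$. We have $|S(x)|\geq c$ because $|x-x'|\geq\eta$. By \eqref{phi},
$$
\delta_n\leq Cj\,h^{-(5k+2)\gamma}\Bigl(\bigl(nh^{1-D}\bigr)^{-1/2}+h^\beta\Bigr).
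$$
We take $h\asymp n^{-1/(2\beta+1-D)}$ and let $\gamma$ tend to $0$ along a sequence, which proves (ii).

(iii) If $\mu$ is carried by a Lebesgue-null set $E$, then $\int_\dT\mu(2\theta-E)\,d\theta=0$ by Fubini's theorem. So $\mu$ and $\mu^\theta$ are mutually singular for almost every $\theta$, and the proof of Theorem \ref{thmclt}(i) applies.

Suppose now that $\supp\mu$ has upper box dimension at most $D<1$. Its $h$-neighbourhood $E_h$ has Lebesgue measure at most $h^{1-D-o(1)}$, and for almost every $\theta$ the poles lie outside the support. The map $(\theta,u)\mapsto(\theta+u,\theta-u)$ preserves the Haar measure of $\dT^2$, so
$$
\int_\dT\omega(h)\,d\theta\leq\frac1h\iint_{\dT^2}\mu(B(\theta+u,h))\,\mathbf 1_{E_h}(\theta-u)\,du\,d\theta=2|E_h|.
$$
By Markov's inequality and the Borel-Cantelli lemma, $\omega(h)\leq h^{1-D-o(1)}$ along $h=2^{-j}$ for almost every $\theta$. The upper bound on $1/\delta_n$ in Theorem \ref{thmoverlap}(i) concludes.

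(iv) Let $\mu$ be the equal mixture of the Dirac mass at $-1/4$ and the uniform law on $[1/5,3/10]$. The set $\{|2\theta|<1/20\}$ has positive $\nu$-measure. On this set the poles lie outside the support and $\omega(h)\leq Ch$. By Theorem \ref{thmoverlap}(i), $\delta_n\geq c\,n^{-\beta/(2\beta+1)}$.

Next, let $\xi=\sum_{l\geq1}\xi_l4^{-l}$, where the $\xi_l$ are independent and uniform on $\{0,1\}$. Let $\mu$ be the equal mixture of the laws of $-1/4+\xi/8$ and $1/4+\xi/4$. It is regular of dimension $1/2$, and so has exact dimension $1/2$. If $\xi'$ is an independent copy of $\xi$, then $\xi+2\xi'$ is uniform on $[0,1]$. Hence $\nu$ has a positive constant density on $(0,1/8)$. For $0<\theta<1/16$ the poles lie outside the support, and Theorem \ref{thmoverlap}(ii) with $\Lambda=1$ gives $\delta_n\asymp n^{-2\beta/(4\beta+1)}$. \qed

\end{document}
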